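# Two Classes Suffice: A Short Proof of the Flatness Bound on Adversarial Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walter, Adilova, Vreeken and Kamp bound the loss increase under an adversarial perturbation by a quadratic term in relative sharpness plus a cubic remainder. We give a short proof of this bound. By convexity, the worst change of the logits splits the classes into two groups, so it is enough to expand one function of one real variable. The statement itself needs care. For one-hot labels it is true as printed, but its minimality hypothesis is never met. For soft labels, where minima exist, we obtain the printed inequality with the printed constants under an explicit condition on the last-layer weights. Without this condition the inequality is false, and the constant in the condition is optimal. The same computation gives a robustness radius for correctly classified examples that requires no minimum and is logarithmic in the inverse sharpness.

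## 1 Introduction

Flatness describes how the loss reacts to a change of the weights, and adversarial robustness describes how it reacts to a change of the input. The main theorem of Walter et al. (2024, Section 6) connects the two for a softmax classifier $f(x)=g(\mathbf w\phi(x))$ with $k$ classes and $m$ features. It assumes that inputs have norm at most $1$, that $\phi$ is $L$-Lipschitz with $\|\phi(x)\|\ge r$, and that $\mathbf w$ is a minimum of the cross-entropy loss on $(x,y)$. It concludes that, whenever $\|\xi-x\|\le\delta$,

$$
\ell(f(\xi),y)-\ell(f(x),y)\;\le\;\frac{\delta^2}{2r^2}L^2\kappa+\frac{\delta^3}{24r^3}kmL^6 , \tag{1}
$$

where $\kappa$ is the relative sharpness at $x$.

The original argument uses an orthogonal matrix to turn the input perturbation into a weight perturbation. It then expands the loss in all $km$ weights, which requires the full Hessian and the tensor of third derivatives. A robustness radius is finally extracted with Cardano's formula.

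Our proof needs none of these steps. Up to a common shift, the change of the logits lies in a cube, and the loss is largest at a vertex. At a vertex the logits move by only two different amounts, so we are left with a two-class problem.

The proof also determines when (1) holds. For one-hot labels, the setting of Walter et al., the theorem is true without further hypotheses. As Opazo (2026) observed, however, no finite minimum exists there. The theorem has content once labels may be probability vectors, as in label smoothing. In that case we prove (1) whenever

$$
(Dr)^3\le \tfrac{3\sqrt3}{2}\,kmL^3 , \tag{2}
$$

where $D$ is the largest distance between two rows of $\mathbf w$. Some restriction of this kind is unavoidable, because (1) is false in general.

The paper makes three contributions:

1. We derive (1) from a reduction to two classes and a one-variable Taylor estimate. The underlying inequality holds for all weights and all labels.
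2. We obtain robustness radii without solving a cubic, including one for ordinary one-hot data.
3. We show that the constant in (2) is the largest possible, and that (1) can fail by an unbounded amount at an exact minimum.

## 2 Related Work

**Flatness and Robustness.** Relative flatness, and the exchange of feature perturbations for weight perturbations, are due to Petzka et al. (2021). Walter et al. (2024) use them to derive (1), and repeat the derivation in Walter et al. (2026, Proposition 8).

The closest later work is Opazo (2026). Besides noting that one-hot losses have no finite minimizer, it shows that (1) fails when $\mathbf w$ minimizes only the average loss on a dataset, since the gradients of individual examples need not vanish. Its replacement certificate consists of a gradient term and a quadratic term with coefficient $D^2/8$, and does not involve $\kappa$. We take the quantity $D$ from that work. Our bound retains $\kappa$, and our counterexamples concern a separate defect, which persists when the gradient is zero.

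**Bounds for Softmax and Cross-Entropy.** Our tools are classical. The function $h_a$ below and the passage to two-point distributions by convexity come from the proof of Hoeffding's lemma (Hoeffding, 1963). Optimization of softmax over boxes of logits is used in verification, for instance by Rezazadeh and Gholami Davoodi (2026). Bach (2010) controls the logistic loss through its third derivative. Sao (2026) bounds the cubic remainder of the divergence between softmax outputs by the spread of the logit change, using a sharp third-moment inequality. After our reduction, only a cubic polynomial has to be maximized.

**Margins and Lipschitz Continuity.** Hein and Andriushchenko (2017) and Tsuzuku et al. (2018) certify radii given by a margin divided by a Lipschitz constant. Morosini et al. (2026) bound curvature by exponentials of margins. Our logarithmic radius is a certificate of the margin type, expressed through sharpness.

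## 3 Preliminaries

Let $\mathcal X$ be a subset of a Euclidean space, let $\phi:\mathcal X\to\mathbb R^m$ be $L$-Lipschitz with $L>0$, and let $\mathbf w\in\mathbb R^{k\times m}$ have rows $w_1,\dots,w_k$, where $k\ge2$. The model is $f(x)=g(\mathbf w\phi(x))$ with $g$ the softmax. A label is a probability vector $y\in\mathbb R^k$, and the loss is $\ell(p,y)=-\sum_j y_j\log p_j$. At clean examples we assume $\|\phi(x)\|\ge r>0$. We need no bound on $\|x\|$.

**Definition 1.** Let $H$ be the Hessian of $\ell(f(x),y)$ with respect to $\mathbf w$. The *relative sharpness* at $x$ is $\kappa=\|\mathbf w\|_F^2\operatorname{Tr}H$.

This is the normalization with which Walter et al. derive (1). Their Section 4 prints the norm without the square. The choice makes no difference for one-hot labels, and Appendix A.3 shows that the square is needed for soft labels.

Like Walter et al., we take labels to be constant near each example. Their notion of robustness then reads as follows.

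**Definition 2.** For a finite dataset $S$, the model is *$(\epsilon,\delta,S)$-robust* if $\ell(f(\xi),y)-\ell(f(x),y)\le\epsilon$ for all $(x,y)\in S$ and all $\xi\in\mathcal X$ with $\|\xi-x\|\le\delta$.

For a fixed example $(x,y)$ we write

$$
p=f(x),\qquad T=\sum_j p_j(1-p_j)=\sum_{i\ne j}p_ip_j,\qquad D=\max_{i,j}\|w_i-w_j\| .
$$

Since $\|w_i-w_j\|^2\le2\|w_i\|^2+2\|w_j\|^2$, we have $D^2\le2\|\mathbf w\|_F^2$.

## 4 Relative Sharpness from a Function of One Variable

At logits $z$, the loss equals $\log\sum_je^{z_j}-\langle y,z\rangle$. Adding $u\in\mathbb R^k$ to the logits $\mathbf w\phi(x)$ therefore changes the loss by exactly

$$
\langle p-y,u\rangle+G(u),\qquad\text{where}\quad G(u)=\log\sum_jp_j\,e^{u_j-\langle p,u\rangle}. \tag{3}
$$

The inequality $e^v\ge1+v$ gives $G\ge0$. If $\mathbf 1_A$ is the indicator vector of a set $A$ of classes and $a=\sum_{j\in A}p_j$, then

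$$
G(t\mathbf 1_A)=h_a(t):=\log(1-a+ae^t)-at .
$$

This is the only function we differentiate. Put $q=ae^t/(1-a+ae^t)\in[0,1]$. Then

$$
h_a'=q-a,\qquad h_a''=q(1-q),\qquad h_a'''=q(1-q)(1-2q)\le\frac1{6\sqrt3}.
$$

For the last inequality, substitute $v=1-2q$ and note that $v(1-v^2)/4$ is largest on $[-1,1]$ at $v=1/\sqrt3$. As $q=a$ at $t=0$, Taylor's theorem gives

$$
h_a(s)\le\frac{a(1-a)}2s^2+\frac{s^3}{36\sqrt3}\qquad(s\ge0). \tag{4}
$$

The same function yields the gradient and the sharpness. By (3), adding $t$ to the entry $w_{jb}$ changes the loss by $(p_j-y_j)\,t\phi_b(x)+h_{p_j}(t\phi_b(x))$. The first two derivatives at $t=0$ give the known formulas

$$
\nabla_{\mathbf w}\ell=(p-y)\phi(x)^\top,\qquad \kappa=\|\mathbf w\|_F^2\,\|\phi(x)\|^2\,T . \tag{5}
$$

In particular, $\mathbf w$ is a minimum of the loss on $(x,y)$ if and only if $y=p$. Necessity follows from (5), and sufficiency from $G\ge0$.

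## 5 Bounding the Adversarial Loss via Two Classes

The key step is that two-class perturbations are the worst ones.

**Lemma 1.** *If any two coordinates of $u$ differ by at most $s$, then $G(u)\le h_a(s)$ for some $a\in[0,1]$ with $a(1-a)\le T/2$.*

*Proof.* Adding a constant to all coordinates does not change $G$, so we may assume $u\in[0,s]^k$. The function $e^G$ is a positive combination of exponentials of linear forms, and hence convex. Its maximum on the cube is thus attained at a vertex $s\mathbf 1_A$, where $G=h_a(s)$. Finally, $2a(1-a)$ is the sum of $p_ip_j$ over the ordered pairs with exactly one index in $A$, which is at most $T$. ∎

Now let $\|\xi-x\|\le\delta$, and put $s=DL\delta$ and $\Delta=L\delta/r$. Replacing $x$ by $\xi$ adds $u=\mathbf w(\phi(\xi)-\phi(x))$ to the logits, and

$$
u_i-u_j=\langle w_i-w_j,\phi(\xi)-\phi(x)\rangle\le s .
$$

Lemma 1 and (4), followed by $D^2\le2\|\mathbf w\|_F^2$ and (5), give

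$$
0\le G(u)\le\frac{Ts^2}{4}+\frac{s^3}{36\sqrt3}\le\frac{\Delta^2}{2}\kappa+\frac{s^3}{36\sqrt3}.
$$

For the linear term in (3), Cauchy–Schwarz and (5) give

$$
|\langle p-y,u\rangle|\le\|p-y\|\,\|\mathbf w\|_FL\delta\le\Delta\|\mathbf w\|_F\|\nabla_{\mathbf w}\ell\|_F .
$$

Adding the two estimates proves the following.

**Proposition 2.** *For every $\mathbf w$, every label $y$, and every $\xi\in\mathcal X$ with $\|\xi-x\|\le\delta$,*

$$
|\ell(f(\xi),y)-\ell(f(x),y)|\le\frac{L\delta}{r}\|\mathbf w\|_F\|\nabla_{\mathbf w}\ell\|_F+\frac{\delta^2}{2r^2}L^2\kappa+\frac{(DL\delta)^3}{36\sqrt3}. \tag{6}
$$

The theorem of Walter et al. now follows, together with its extension to soft labels.

**Proposition 3.** *Let $\mathbf w$ be a minimum of the loss on $(x,y)$. If $y$ is one-hot, or if $y$ is any label and (2) holds, then (1) holds for all $\xi\in\mathcal X$ with $\|\xi-x\|\le\delta$.*

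*Proof.* At a minimum the first term on the right of (6) vanishes. Condition (2) rearranges to $(DL)^3/(36\sqrt3)\le kmL^6/(24r^3)$, so (6) implies (1). The one-hot case has no instances, since a minimum forces $y=p$ and all entries of $p$ are positive. ∎

Condition (2) leaves considerable room. The original proof treats $\phi(0)$ as negligible. If $\phi(0)=0$ and $\|x\|\le1$, then $r\le L$, so (2) follows from $D^3\le\frac{3\sqrt3}2km$. With $10$ classes and $512$ features, $D\le23$ is enough.

We next pass from loss bounds to radii. We assume $D>0$, since otherwise $f$ is constant.

**Corollary 4.** *Let $\epsilon>0$, and let $\kappa_S$ be the largest relative sharpness of an example in $S$.*

*(a) Suppose that every example in $S$ satisfies the hypotheses of Proposition 3. Then $f$ is $(\epsilon,\delta,S)$-robust whenever the right side of (1), with $\kappa=\kappa_S$, is at most $\epsilon$. In particular, this holds for*

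$$
\delta=\frac rL\min\left\{\Big(\frac{\epsilon}{\kappa_S}\Big)^{1/2},\ \frac1L\Big(\frac{12\epsilon}{km}\Big)^{1/3}\right\}.
$$

*(b) Suppose instead that all labels in $S$ are one-hot and that $f$ classifies $S$ correctly. Then, with no further assumption on $\mathbf w$, the model is $(\epsilon,\delta,S)$-robust for*

$$
\delta=\frac1{DL}\log\left(1+(e^\epsilon-1)\frac{r^2\|\mathbf w\|_F^2}{\kappa_S}\right).
$$

Appendix A.1 contains the proof. The last result shows that the restrictions above are forced by the problem itself.

**Proposition 5.** *The following hold already for $k=2$, with $\mathcal X$ a unit sphere, $\phi$ the identity, and $L=r=1$.*

*(a) For every $\rho>3\sqrt3/2$, there are a model with $(Dr)^3=\rho\,kmL^3$ and an example $(x,y)$ such that $\mathbf w$ minimizes the loss on $(x,y)$ and (1) fails.*

*(b) For $m=2$ and $\delta=2$, there is a sequence of models at minima along which $\kappa\to0$ while the loss increase tends to infinity. The minima can be taken with respect to one soft-labelled example, or with respect to a dataset with one-hot labels.*

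The constructions are in Appendix A.2. By (a), the constant in (2) cannot be enlarged. Part (b) also refutes the dataset radius stated by Walter et al. (2024), which is proportional to $\epsilon^{1/3}\kappa^{-1/3}L^{-1}+rkmL^2\kappa^{-1}$ and thus tends to infinity along the sequence.

## 6 Discussion & Conclusion

Last-layer sharpness controls the adversarial loss for an elementary reason. The worst change of the logits sets one group of classes against the rest, and the curvature $a(1-a)$ of any such split is at most $T/2$. The Hessian trace is $T$ times the squared feature norm. The same reduction also recovers the quadratic coefficient $D^2/8$ of Opazo (2026), because $h_a''\le1/4$ gives $h_a(s)\le s^2/8$.

Comparing (1) with (6) locates the gap in the original proof. There the Taylor remainder is estimated along a direction of unit length, although the actual weight perturbation is proportional to $\mathbf w$. A factor cubic in the weights is lost. Condition (2) says exactly when the factor $kmL^3$ makes up for it.

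**Limitations & Future Work.** We do not prove (1) for soft labels with unrestricted weights, or at dataset minima, because it is false in both cases. Proposition 2 applies to both. The optimality of (2) concerns its constant, and an individual model may violate (2) and still satisfy (1). Our argument uses that the logits are linear in the chosen layer, so sharpness in earlier layers requires another idea. Like the original bound, ours needs a Lipschitz constant for $\phi$.

## Appendix A: Remaining Proofs

Propositions 2 and 3 do not depend on this appendix.

### A.1 Proof of Corollary 4

(a) Apply Proposition 3 to each example. For the displayed $\delta$, each term on the right of (1) is at most $\epsilon/2$.

(b) Let $c$ be the true class of $x$, and let $u$ and $s=DL\delta$ be as in Section 5. By (3), the loss increase equals

$$
\log\sum_jp_je^{u_j-u_c}\le\log\big(1+(1-p_c)(e^s-1)\big).
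$$

Since $p_c$ is the largest entry of $p$, we have $\sum_jp_j^2\le p_c$. With (5), this gives

$$
1-p_c\le T\le\frac{\kappa_S}{r^2\|\mathbf w\|_F^2}.
$$

For the displayed $\delta$ it follows that $(1-p_c)(e^s-1)\le e^\epsilon-1$, so the increase is at most $\epsilon$. ∎

### A.2 Proof of Proposition 5

Let $\mathcal X$ be the unit sphere in $\mathbb R^m$ with $m\ge2$, let $\phi(x)=x$, and let $w_1=-w_2=\frac D2e_1$. At a point $x$ we have

$$
p=(a,1-a),\qquad a=\frac1{1+e^{-Dx_1}},\qquad\kappa=D^2a(1-a).
$$

For the label $y=p$, the matrix $\mathbf w$ is a global minimum, and (1) reads

$$
h_a\big(D(\xi_1-x_1)\big)\le\frac{a(1-a)}2(D\delta)^2+\frac{m\delta^3}{12}. \tag{7}
$$

(a) Take $a=(3-\sqrt3)/6$, so that $a(1-a)=1/6$ and $1-2a=1/\sqrt3$. Then

$$
h_a(t)=\frac{t^2}{12}+\frac{t^3}{36\sqrt3}+O(t^4).
$$

Since $24\rho>36\sqrt3$, we can fix $t>0$ with

$$
h_a(t)>\frac{t^2}{12}+\frac{t^3}{24\rho}. \tag{8}
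$$

Put $D=(2m\rho)^{1/3}$, $z=\log\frac a{1-a}$, and $\gamma(v)=(v,\sqrt{1-v^2},0,\dots,0)$. For large $m$, choose

$$
x=\gamma(z/D),\qquad\xi=\gamma((z+t)/D),\qquad\delta=\|\xi-x\| .
$$

The left side of (7) is $h_a(t)$, and its right side is $(D\delta)^2/12+(D\delta)^3/(24\rho)$. As $m\to\infty$ we have $D\to\infty$, and hence $D\delta\to t\|\gamma'(0)\|=t$. By (8), inequality (7) fails for all large $m$.

(b) For an integer $n\ge2$, take $m=2$, $D=\log n$, $x=e_1$ and $\xi=-e_1$. Then $a=n/(n+1)$ and

$$
\kappa=\frac{n\log^2n}{(n+1)^2}\to0 .
$$

Moving from $x$ to $\xi$ swaps the two class probabilities. For the label $y=p$, the loss therefore increases by $\frac{n-1}{n+1}\log n$, while the right side of (1) is $2\kappa+4/3$.

For one-hot labels we use repeated inputs, as Opazo (2026) does. Let $S$ contain $x$ with class $1$ exactly $n$ times and with class $2$ once. The average loss on $S$ is the loss for the label $(a,1-a)$, so $\mathbf w$ minimizes it. The Hessian does not depend on the label, so $\kappa$ is unchanged. The loss of a class-$1$ example increases by $\log n$.

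Restoring the gradient term would not rescue (1) here, since for that example the first term on the right of (6) equals $2\log n/(n+1)$, which tends to $0$. ∎

### A.3 The Normalization of Relative Sharpness

In the family of A.2, take $m=D=2$, $x=e_2$, $y=p=(\frac12,\frac12)$, $\xi=\gamma(v)$ and $\delta=\|\xi-x\|$. Then $\mathbf w$ is a minimum, and (2) holds because $8\le6\sqrt3$. As $v\to0$, the loss increase is $h_{1/2}(2v)\sim\delta^2/2$.

The spectral and Frobenius norms of $\mathbf w$ both equal $\sqrt2$, and $\operatorname{Tr}H=1/2$. If $\kappa$ were defined with either norm unsquared, the right side of (1) would be asymptotic to $\delta^2/(2\sqrt2)$, which is too small.
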